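# Convex Combinations of Read-Once Probabilistic Trees: A Statistical Query Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiello and Mihail learn read-once probabilistic decision trees in polynomial time under the uniform distribution, and convex combinations of such trees in quasi-polynomial time. We show that for statistical query algorithms, which include theirs, polynomial learnability does not survive convex combination, even at constant error. For $1/n\le\epsilon\le 1/9$, learning these combinations to error $\epsilon$ requires statistical query complexity
$$n^{\Omega(\sqrt{\log n\,\log(1/\epsilon)})}.$$
At error $1/9$, any number of trees that tends to infinity already forces super-polynomial complexity.

We also give a statistical query algorithm that, for $\epsilon\ge 1/n$, learns a convex combination of arbitrarily many read-once trees in time
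$$n^{O(\sqrt{\log n\,\log((\log n)/\epsilon)})}.$$
This determines the statistical query exponent up to a constant factor when $1/n\le\epsilon\le1/\log n$, and up to a factor $O(\sqrt{\log\log n})$ in the rest of the range. The previous bounds on the exponent were $\Omega(\log(1/\epsilon))$ and $O(\log n)$.

## 1 Introduction

One can remove the low frequencies of a signal by averaging shifted copies of it with suitable signs. The price is attenuation: the wider the band removed, the less of the signal remains. If a concept class is closed under shifts and sign changes, then its convex hull contains all these filtered signals. This is a threat to any learner that relies on low frequencies to find the high ones. We measure the threat for the learner of Aiello and Mihail [AM91].

A *probabilistic concept* [KS94] assigns to each point of the $n$-cube the bias of a random label. A *probabilistic decision tree* keeps these biases at its leaves. It is *read-once* (or *single literal*) if no variable is tested at two different nodes. Examples are uniformly distributed throughout this paper.

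Aiello and Mihail learn one read-once tree in polynomial time. Most of its spectrum may lie at frequencies of order $\log n$, but the coefficients of frequency one and two reveal where it lies. They also show that convex combination preserves bounded spectrum. Hence the algorithm of Linial, Mansour and Nisan [LMN93] learns every convex combination of read-once trees. Cutting off the long branches shows that it does so in time $n^{O(\log(n/\epsilon))}$. The natural question is whether the polynomial bound extends to convex combinations as well.

As far as we know, later work leaves this question open. Hancock [H93] learns a single boolean tree in which each variable occurs a bounded number of times. Chen and Moitra [CM19] and Blanc, Lange and Tan [BLT21] learn trees with random transitions, with exponents at least logarithmic in the number of leaves. With membership queries our class is easy [KM93], since its spectral norm is at most $n+1$.

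On the negative side, a parity of $j$ variables scaled by $2^{-j}$ is an average of decision lists. This gives a lower bound of $n^{\Omega(\log(1/\epsilon))}$ for statistical queries [K98] [BFJKMR94], which is only polynomial at constant error. Parities can give no more, because every coefficient of frequency $j$ in a read-once tree is $O(2^{-j})$ [AM91].

We show that the statistical query exponent is essentially the geometric mean of these two bounds. First, *we construct a convex combination of read-once trees that has norm above $\epsilon$ and no spectrum below frequency $\Omega(\sqrt{\log n\log(1/\epsilon)})$*: Lemma 3.1. This gives the lower bound, for $1/n\le\epsilon\le1/9$: Theorem 3.2. Second, for $\epsilon\ge1/n$, *the frequencies up to $d=O(\sqrt{\log n\log((\log n)/\epsilon)})$ determine every such combination to within $\epsilon$*: Remark 3.6. Third, *the combination can be learned in time $n^{O(d)}$*: Theorem 3.9. The last two statements hold even though the concept may have almost none of its energy at those frequencies.

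Both square roots come from the approximate degree of conjunctions [NS94] [KLS96] [BCWZ99]. Our filter is a variant of Špalek's dual polynomial [Sp08]. Applying a dual polynomial to hidden variables is in the spirit of Sherstov's pattern matrices [S11]. The passage from a vanishing low spectrum to a statistical query bound is standard; see [DFTWW15]. Our algorithm places the two-stage scheme of [AM91] inside a Frank–Wolfe iteration [FW56].

The new ingredients are a way to apply the filter without leaving the convex hull of read-once trees, and a converse showing that no combination does much better. In the converse we approximate every branch by a polynomial and charge the error to the variable tested at the end of the branch. In a read-once tree no variable is charged twice.

Section 2 fixes the model and the two polynomials that we need. Section 3 proves the lower and upper bounds. Section 4 treats combinations of few trees and trees with repeated variables. Section 5 lists what remains open.

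## 2 Preliminaries

We use signs for both inputs and labels. Thus a concept $p$ with values in $[0,1]$ becomes $g=2p-1$, which doubles all errors. Every $\epsilon$ in this paper refers to the signed scale. Logarithms are in base 2.

- A *concept* is a function $g:\{\pm1\}^n\to[-1,1]$. A *sample* is a pair $(x,\ell)$, where $x$ is uniform, $\ell\in\{\pm1\}$ and $E[\ell\mid x]=g(x)$.
- Norms and inner products refer to the uniform distribution. A hypothesis $\tilde g$ has *error* $\|g-\tilde g\|_1$.
- We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=\langle g,\chi_S\rangle$. The *frequency* of $S$ is $|S|$. The *spectral norm* of $g$ is $\sum_S|\hat g(S)|$.
- A *conjunction* $C$ is the 0-1 indicator of a subcube, and $|C|$ is its number of literals. Its spectral norm is 1.
- We write $\partial_vf=(f|_{x_v=1}-f|_{x_v=-1})/2$. If $\phi$ does not depend on $x_v$, then $\langle x_v\phi,f\rangle=\langle\phi,\partial_vf\rangle$.
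- A tree is *read-$k$* if each variable is tested at no more than $k$ nodes. We may assume that no variable repeats along a path. The class $\mathcal C_{n,k}$ is the convex hull of the read-$k$ trees with leaves in $[-1,1]$, and $\mathcal C_n=\mathcal C_{n,1}$.

**Definition 2.1** [K98] *A statistical query of tolerance $\tau$ specifies a function $\phi(x,\ell)\in[-1,1]$ and receives a number within $\tau$ of $E\phi(x,\ell)$. A learner must reach error at most $\epsilon$ with probability at least $2/3$, for every target and all valid answers. If it makes at most $q$ queries of tolerance $\tau$, its complexity is $\max(q,1/\tau)$.*

Estimating $\hat g(S)=E[\ell\chi_S(x)]$ is a statistical query. So the algorithms of [LMN93] and [AM91] belong to this model.

The next two lemmas are known in substance. We derive the forms that we use.

**Lemma 2.2** [Variant of [Sp08]] *Let $m,t\ge1$ be integers, and let $h=2mt^2$ and $d=m(t+1)$. There is a function $\psi:\{\pm1\}^h\to\mathbb R$ such that*
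$$\sum_e|\psi(e)|=1,\qquad \psi(\mathbf 1)\ge8^{-m},\qquad \hat\psi(S)=0\ \text{ for } |S|<d,$$
*where $\mathbf 1=(1,\dots,1)$.*

PROOF. First let $m=1$. Put $u_0=1$, and $u_i=2i^2$ for $1\le i\le t$. Lagrange interpolation gives numbers $c_i$ such that $Q(0)=\sum_{i=0}^tc_iQ(u_i)$ for every polynomial $Q$ of degree at most $t$. For $i\ge1$,
$$|c_i|=\frac1{2i^2-1}\prod_{\substack{1\le j\le t\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{1}{2i^2-1}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{2i^2-1}.$$
Hence $\sum_{i\ge1}|c_i|\le2+\sum_{i\ge2}\frac1{i(i-1)}=3$. Since $\sum_{i\ge0}c_i=1$, we also have $|c_0|\le4$.

Let $U_u$ be the uniform probability mass function on the strings with exactly $u$ entries equal to $-1$. The mean of $\chi_S$ under $U_u$ is a polynomial in $u$ of degree at most $|S|$. Therefore $U_0-\sum_ic_iU_{u_i}$ is orthogonal to every $\chi_S$ with $|S|\le t$. Its value at $\mathbf 1$ is 1, and its absolute values sum to at most 8. Normalizing it gives $\psi$.

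For general $m$, multiply $m$ copies on disjoint blocks of variables. A set of size less than $m(t+1)$ meets some block in at most $t$ elements, so its coefficient vanishes. □

For the second lemma we use the following theorem [BCWZ99]. There is a constant $c\ge1$ such that, for $0<\delta\le1/2$, a conjunction of at most $h$ literals is everywhere within $\delta$ of a polynomial in its variables of degree at most $c\sqrt{h\log(1/\delta)}$. A bound on the coefficients of symmetric polynomials like the one below appears in [S18].

**Lemma 2.3** *Let $d=\lceil c\sqrt{h\log(1/\delta)}\rceil$ and $|C|\le h$. There is a polynomial $P_C$ in the variables of $C$, of degree at most $d$ and spectral norm at most $2\cdot4^d$, such that $|C-P_C|\le\delta$ everywhere.*

PROOF. After changing signs, all literals are positive. Average the polynomial above over the permutations of its variables, and call the result $P_C$. It is symmetric. So its spectral norm is the sum of the absolute values of the coefficients of $Q(z)=\sum_S\hat P_C(S)z^{|S|}$.

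For $z\in[-1,1]$, the value $Q(z)$ is the mean of $P_C$ on independent bits of mean $z$, so $|Q(z)|\le2$. By Bernstein's growth inequality, $|Q(z)|\le2\max_\pm|z\pm\sqrt{z^2-1}|^d$ for all complex $z$. On the unit circle this is at most $2(1+\sqrt2)^d$. By Parseval on the circle and Cauchy–Schwarz, the spectral norm is at most $2\sqrt{d+1}\,(1+\sqrt2)^d\le2\cdot4^d$. □

## 3 Convex Combinations of Single Literal Decision Trees

We begin with the hard concept. Take $h$, $d$ and $\psi$ from Lemma 2.2, and suppose that $2^{h+1}\le n$.

- Name the nodes of a complete binary tree by the sign strings $w$ of length $0,\dots,h$. Give each node its own variable $x_w$.
- For $e\in\{\pm1\}^h$, define a read-once tree $T_e$ as follows. From a node $w$ of length $j<h$, move to the child obtained by appending $e_{j+1}x_w$. At a node $v$ of length $h$, output $x_v$.
- For $v$ of length $h$, let $z_v(x)\in\{\pm1\}^h$ have $j$th entry $v_j\,x_{v_1\dots v_{j-1}}$. Then $T_e$ reaches $v$ exactly when $z_v(x)=e$.

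The trees $T_e$ are our shifted copies. Filtering them by $\psi$ gives
$$g=\sum_e\psi(e)T_e=\sum_{v\in\{\pm1\}^h}x_v\,\psi(z_v(x)).\tag{1}$$

**Lemma 3.1** *The concept $g$ lies in $\mathcal C_n$, has spectral norm at most $2^h$, and satisfies $\|g\|_1\ge8^{-m}$. Moreover, $\hat g(S)=0$ unless $d<|S|\le h+1$.*

PROOF. The first sum in (1) is a convex combination of the trees $\pm T_e$. Each $T_e$ is a sum of $2^h$ functions of spectral norm 1.

In the second sum, the entries of $z_v$ are $h$ distinct variables, up to sign, and none of them is $x_v$. So every monomial that occurs consists of $x_v$ and between $d$ and $h$ other variables.

Finally, the bottom variables $x_v$ are independent of each other and of all the vectors $z_v$. Hence
$$\|g\|_1\ge\langle g,T_{\mathbf 1}\rangle=\sum_v\psi(\mathbf 1)\Pr[z_v=\mathbf 1]=\psi(\mathbf 1)\ge 8^{-m}.\qquad\square$$

Now let the target be $\sigma g_\pi$, where $\sigma$ is a random sign and $g_\pi$ is $g$ with its $n$ variables permuted at random. For each $S$, the set $\pi(S)$ is uniform among the sets of its size. Also $h+1\le n/2$. So for every function $\phi_1$ with $\|\phi_1\|_2\le1$, Parseval and Cauchy–Schwarz give
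$$E_\pi|\langle\phi_1,g_\pi\rangle|\le\sum_S|\hat g(S)|\binom n{|S|}^{-1/2}\le2^h\binom nd^{-1/2}=:\beta .$$

Consider a learner with error $\epsilon<8^{-m}$, and fix its coins. Write each query as $\phi_0(x)+\ell\phi_1(x)$, where $|\phi_1|\le1$. Its true mean is $E\phi_0+\sigma\langle\phi_1,g_\pi\rangle$. Run the learner for at most $q$ queries, always answering $E\phi_0$. This run does not depend on the target. By Markov's inequality, all its answers are valid except with probability $q\beta/\tau$.

The output of this run cannot be within $\epsilon$ of both $g_\pi$ and $-g_\pi$. So, against an oracle that answers $E\phi_0$ whenever that is valid, the learner succeeds with probability at most $1/2+q\beta/\tau$. Averaging over the coins, we obtain
$$\frac q\tau\ge\frac1{6\cdot2^h}\binom nd^{1/2}.\tag{2}$$

Given $1/n\le\epsilon\le1/9$, let $m$ be the largest integer with $8^{-m}>\epsilon$. Then $m\ge1$ and $\frac16\log(1/\epsilon)\le m<\frac13\log n$. Let $t=\lfloor\sqrt{(\log n-1)/(2m)}\rfloor$, which is at least 1. Then $2^{h+1}\le n$ and
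$$\sqrt{m(\log n-1)/2}\le d\le\log n.$$
The right side of (2) is at least $(n/d)^{d/2}/(3n)$. We have proved:

**Theorem 3.2** *For all sufficiently large $n$ and all $1/n\le\epsilon\le1/9$, learning $\mathcal C_n$ to error $\epsilon$ under the uniform distribution requires statistical query complexity $n^{\Omega(\sqrt{\log n\log(1/\epsilon)})}$.*

We turn to the upper bound. We carry the parameter $k$ along for use in Section 4; the reader may take $k=1$. Let $0<\epsilon\le1/2$. From here on $h$ and $d$ take new values:
$$h=\lceil c_0\log(2kn/\epsilon)\rceil,\qquad\gamma=\frac{\epsilon^2}{16},\qquad\delta=\frac{\gamma}{12kh^2},\qquad d=\Big\lceil c\sqrt{h\log(1/\delta)}\Big\rceil,$$
$$\Lambda=2\cdot4^d,\qquad M=\Big\lceil\frac{6k\Lambda h^3}\gamma\Big\rceil,\qquad\eta=\frac\gamma{6kn\Lambda}.$$
We choose the absolute constant $c_0$ so that
$$\sqrt{kn\,2^{-h}}\le\eta/2.\tag{3}$$
To see that this is possible, note that (3) follows from $h\ge3\log(kn)+4\log(1/\epsilon)+4d+18$. We have $4d\le h/2+8c^2\log(1/\delta)+4$ and $\log(1/\delta)=O(\log(kh/\epsilon))$. So every large enough $c_0$ works.

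It is hard to optimize over trees directly. We therefore enlarge the class, keeping only the two properties that the analysis needs.

**Definition 3.3** *A* term *is a function $x_vC$, where $C$ is a conjunction of fewer than $h$ literals that does not involve $x_v$. The term* contains *$v$ and the variables of $C$. For a vector $a$ indexed by terms, put $g_a=\sum_{v,C}a_{v,C}\,x_vC$. We call $a$* admissible *if*
$$\sum_C|a_{v,C}|\le k\quad\text{for every }v,\qquad\qquad\sum_{v,C}|a_{v,C}|\,2^{-|C|}\le h.\tag{4}$$

The admissible vectors form a polytope. Each of them satisfies $|g_a|\le kn$ everywhere.

**Lemma 3.4** *Every $g\in\mathcal C_{n,k}$ can be written as $g=Eg+g_a+\xi$, where $a$ is admissible, $\|g_a\|_2\le1$ and $\|\xi\|_2\le\eta/2$.*

PROOF. By convexity it suffices to treat one tree. For an internal node $w$, let $v(w)$ be its variable, and let $C_w$ be the conjunction of the path leading to it. Let $\Delta_w\in[-1,1]$ be half the difference between the means of its $+1$ and $-1$ subtrees. Induction on the tree gives
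$$g=Eg+\sum_w\Delta_w\,x_{v(w)}C_w .$$
Let $g_a$ collect the nodes of depth less than $h$. Each variable labels at most $k$ nodes, and the nodes of any one depth have disjoint subcubes. This gives (4).

The function $Eg+g_a$ is the tree with every subtree at depth $h$ replaced by its mean. It is bounded by 1, so $\|g_a\|_2\le1$. At most $kn$ internal nodes have depth $h$. Each is reached with probability $2^{-h}$, and its subtree has variance at most 1. So $\|\xi\|_2^2\le kn2^{-h}$, and (3) applies. □

Let $a$ and $b$ be admissible, and let $r=g_a-g_b$. Define the *load* of a variable $v$ and the *score* of another variable $u$ relative to $v$ by
$$\iota(v)=\sum_{x_wC\text{ contains }v}|a_{w,C}-b_{w,C}|\,2^{-|C|},$$
$$\sigma_v(u)=\max\{|\hat r(S)|:\ u,v\in S,\ |S|\le d+1\}.$$

**Lemma 3.5** *We have $\sum_v\iota(v)\le2h^2$. For every $v$,*
$$\|\partial_vr\|_1\le\iota(v),\qquad\sum_{u\ne v}\sigma_v(u)\le h\,\iota(v).$$

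PROOF. A term contains at most $h$ variables, so the first bound follows from (4). The derivative of $x_wC$ in a variable that it contains has $L_1$ norm $2^{-|C|}$, and its other derivatives vanish. This gives the second bound.

The nonzero Fourier coefficients of $x_wC$ have absolute value $2^{-|C|}$, and they involve only variables that the term contains. So $\sigma_v(u)$ is at most the part of $\iota(v)$ contributed by terms that also contain $u$. Summing over $u$ counts each term at most $h$ times. □

**Remark 3.6** We can already see that the low frequencies determine the concept. Suppose that $g,g'\in\mathcal C_{n,k}$ have the same coefficients at all frequencies up to $d+1$. Take $a$ and $b$ for them from Lemma 3.4. Then $|\hat r(S)|\le\eta$ for $|S|\le d+1$. Replacing each $C$ by the polynomial $P_C$ of Lemma 2.3 gives
$$\|r\|_2^2=\sum_{v,C}(a_{v,C}-b_{v,C})\langle C,\partial_vr\rangle\le2k\sum_v\big(\delta\,\iota(v)+\Lambda\eta\big)\le\gamma .$$
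Hence $\|g-g'\|_2\le\epsilon/4+\eta\le\epsilon$.

Here $\delta$ is multiplied by the total load, which is $O(h^2)$. Adding up the errors of the branches pointwise would multiply it by their number, and would force the degree up to order $\log n$.

To learn, we must also avoid searching through all $n^{\Theta(h)}$ terms. For each $v$ we keep only the $M$ variables of highest score. Cancellation may hide some useful variables at first, so we repeat the selection on the residual.

Let $g$ be the target, and take $a$ from Lemma 3.4. The algorithm maintains an admissible $b$, with residual $r=g_a-g_b$. To *estimate $r$ on a family of $N$ nonempty sets*, it queries each $\hat g(S)$ with tolerance $\eta/(2\sqrt N)$ and subtracts the known number $\hat g_b(S)$. Since $\|\xi\|_2\le\eta/2$, the resulting estimates satisfy
$$\sum_{S\text{ in the family}}\big(\tilde r(S)-\hat r(S)\big)^2\le\eta^2.\tag{5}$$

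**ALGORITHM 1: Learns Convex Combinations of Trees**

BEGIN

Set $b:=0$ and $\lambda:=\gamma/(2k^2n^2)$. Estimate $Eg$ to within $\eta/2$, and call the estimate $\mu$.

Repeat the following two stages $\lceil\lambda^{-1}\ln(1/\gamma)\rceil$ times.

*Stage 1: Select variables from the low frequencies.*

- Estimate $r$ on all nonempty sets of size at most $d+1$, and compute the scores from these estimates.
- For each $v$, let $X_v$ consist of the $M$ variables $u\ne v$ of highest estimated score. If $n-1\le M$, take all of them.

*Stage 2: Improve the hypothesis.*

- Call $x_vC$ a *candidate* term if all variables of $C$ lie in $X_v$.
- Estimate $r$ on all sets $\{v\}\cup S$ with $S\subseteq X_v$ and $|S|<h$.
- By linear programming, find an admissible $b'$, supported on candidate terms, that maximizes $\sum_S\hat g_{b'}(S)\tilde r(S)$.
- Set $b:=(1-\lambda)b+\lambda b'$.

END.

Output $\mu+g_b$, truncated to $[-1,1]$.

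**Claim 3.7** *After each Stage 1, some admissible $a'$ supported on candidate terms satisfies $|\langle g_a-g_{a'},r\rangle|\le\gamma$.*

PROOF. In each term $x_vC$ of $g_a$, replace $C$ by its average $C'$ over the variables outside $X_v$. If this removes $j$ literals, then $C'$ is $2^{-j}$ times a conjunction of $|C|-j$ literals. So neither sum in (4) increases, and we obtain an admissible $a'$ supported on candidate terms.

By (5), every score is estimated to within $\eta$. If $u\notin X_v\cup\{v\}$, the estimated score of $u$ is at most the average of the $M$ highest estimated scores. Lemma 3.5 then gives
$$\sigma_v(u)\le h\,\iota(v)/M+2\eta.\tag{6}$$

Let $P_C'$ be the average of $P_C$ over the variables outside $X_v$. Averaging preserves pointwise bounds, so $|C'-P'_C|\le\delta$. The polynomial $P_C-P_C'$ consists of those monomials of $P_C$ that involve a variable outside $X_v$. It has degree at most $d$ and spectral norm at most $\Lambda$, and it does not involve $x_v$. By (6) and Lemma 3.5,
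$$\begin{aligned}|\langle x_v(C-C'),r\rangle|&\le2\delta\|\partial_vr\|_1+|\langle x_v(P_C-P_C'),r\rangle|\\&\le2\delta\,\iota(v)+\Lambda\big(h\,\iota(v)/M+2\eta\big).\end{aligned}$$
Multiply by $|a_{v,C}|$ and sum, using $\sum_C|a_{v,C}|\le k$. This gives
$$|\langle g_a-g_{a'},r\rangle|\le4k\delta h^2+2k\Lambda h^3/M+2kn\Lambda\eta.$$
Each of the three summands is at most $\gamma/3$. □

**Claim 3.8** *The output of Algorithm 1 is within $\epsilon$ of $g$ in $L_2$, and hence in $L_1$.*

PROOF. Consider one round. Every admissible function has $L_2$ norm at most $kn$. So by (5), the objective of the linear program is within $kn\eta$ of the true inner product with $r$, at every feasible point. By Claim 3.7,
$$\langle g_{b'},r\rangle\ge\langle g_{a'},r\rangle-2kn\eta\ge\langle g_a,r\rangle-2\gamma .$$
Thus $\langle g_{b'}-g_b,r\rangle\ge\|r\|_2^2-2\gamma$. The next residual is $r-\lambda(g_{b'}-g_b)$, and its squared norm is at most
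$$(1-2\lambda)\|r\|_2^2+4\lambda\gamma+4\lambda^2k^2n^2=(1-2\lambda)\|r\|_2^2+6\lambda\gamma.$$
Initially $\|r\|_2\le1$. After $R$ rounds we therefore have $\|r\|_2^2\le e^{-2\lambda R}+3\gamma$. At the end this is at most $4\gamma=\epsilon^2/4$. The remainder $\xi$ and the error in $\mu$ together add at most $\eta\le\epsilon/2$ to the distance. Truncation does not increase it. □

It remains to bound the cost. There are $\mathrm{poly}(kn/\epsilon)$ rounds. Stage 1 examines at most $n^{d+1}$ sets. Stage 2 involves at most $n(2M+1)^h$ sets and at most as many terms. Since $\log(1/\delta)=O(h)$, we have $\log(1/\delta)=O(d)$, and so $\log M=O(d)$. Hence
$$(2M+1)^h=2^{O(dh)}=(kn/\epsilon)^{O(d)}.$$
The running time, the number of queries and the inverse tolerance are therefore all $(kn/\epsilon)^{O(d)}$. By Hoeffding's inequality, the queries can be answered from random samples with failure probability $\rho$, within the same bound times $\log(2/\rho)$. Taking $k=1$ and recalling Theorem 3.2, we conclude:

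**Theorem 3.9** *For $1/n\le\epsilon\le1/2$, the class $\mathcal C_n$ is learnable to error $\epsilon$ under the uniform distribution, from statistical queries or from random samples, in time*
$$n^{O(\sqrt{\log n\,\log((\log n)/\epsilon)})}.$$
*For large $n$ and $1/n\le\epsilon\le1/\log n$, its statistical query complexity is $n^{\Theta(\sqrt{\log n\,\log(1/\epsilon)})}$.*

## 4 Generalizations

The combination (1) may use as many as $2^h$ trees, but far fewer suffice. Return to the parameters of Lemma 2.2 with $m=1$, so that $h=2t^2$ and $d=t+1$.

To each $e$ in the support of $\psi$, associate a vector. Its first entry is the indicator of $e=\mathbf 1$, and its other entries are $\operatorname{sgn}(\psi(e))\chi_S(e)$ for $|S|\le t$. These vectors have dimension at most $(h+1)^t+1$. By Carathéodory's theorem, their average under the weights $|\psi(e)|$ is also a convex combination of at most $(h+1)^t+2$ of them.

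Attach the old signs to the new weights. The resulting function satisfies all of Lemma 2.2, so Lemma 3.1 and (2) hold for a combination of at most $(2t^2+1)^t+2$ trees. Choose the largest $t$ for which this number is at most $s$ and $2t^2+1\le\log n$. The right side of (2) is then $n^{\Omega(t)}$, and we obtain:

**Theorem 4.1** *Let $s\ge5$ and let $n$ be sufficiently large. Learning convex combinations of $s$ read-once trees to error $1/9$ under the uniform distribution requires statistical query complexity*
$$n^{\Omega(\min\{\log s/\log\log s,\ \sqrt{\log n}\})}.$$
*This holds even if the trees have leaves in $\{\pm1\}$ and differ from one another only by negations of variables and of the output.*

In particular, the complexity is super-polynomial whenever $s$ tends to infinity, however slowly. Branching is essential here. A convex combination of decision lists is within $\epsilon$ of a polynomial of degree $O(\log(1/\epsilon))$, so at constant error it is learnable in polynomial time.

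The analysis of Algorithm 1 was carried out for all $k$, so it also gives:

**Theorem 4.2** *For $1\le k\le n$ and $1/n\le\epsilon\le1/2$, convex combinations of read-$k$ probabilistic trees are learnable to error $\epsilon$ under the uniform distribution in time*
$$n^{O(\sqrt{\log n\,\log(k(\log n)/\epsilon)})}.$$

The exponent is $o(\log n)$ whenever $k/\epsilon=n^{o(1)}$. By Theorem 3.2, it is optimal for statistical queries, up to a constant factor, whenever $k\log n\le\epsilon^{-O(1)}$.

## 5 Summary and Open Problems

One read-once tree reveals its structure at frequencies one and two. A convex combination of such trees can conceal everything up to frequency about $\sqrt{\log n\log(1/\epsilon)}$, and not much further. The same quantity governs the exponent of its statistical query complexity.

At constant error our bounds on the exponent are $\Omega(\sqrt{\log n})$ and $O(\sqrt{\log n\log\log n})$. We have not closed this gap, which comes from the total load $2h^2$ in Lemma 3.5. Nor do we know the right dependence on $k$ in Theorem 4.2 when $k$ is much larger than $1/\epsilon$.

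Our lower bounds are unconditional, but they apply only to statistical queries. It would be interesting to prove super-polynomial hardness at constant error for all algorithms, from a standard assumption such as the hardness of sparse noisy parities.

## References

[AM91] W. Aiello and M. Mihail, "Learning the Fourier Spectrum of Probabilistic Lists and Trees", *SODA*, 1991.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for Small-Error and Zero-Error Quantum Algorithms", *FOCS*, 1999.

[BFJKMR94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis", *STOC*, 1994.

[BLT21] G. Blanc, J. Lange, and L.-Y. Tan, "Learning Stochastic Decision Trees", *ICALP*, 2021.

[CM19] S. Chen and A. Moitra, "Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications", *STOC*, 2019.

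[DFTWW15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate Resilience, Monotonicity, and the Complexity of Agnostic Learning", *SODA*, 2015.

[FW56] M. Frank and P. Wolfe, "An Algorithm for Quadratic Programming", *Naval Research Logistics Quarterly*, 3, 1956.

[H93] T. Hancock, "Learning $k\mu$ Decision Trees on the Uniform Distribution", *COLT*, 1993.

[K98] M. Kearns, "Efficient Noise-Tolerant Learning from Statistical Queries", *Journal of the ACM*, 45(6), 1998.

[KLS96] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-Exclusion: Exact and Approximate", *Combinatorica*, 16(4), 1996.

[KM93] E. Kushilevitz and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum", *SIAM Journal on Computing*, 22(6), 1993.

[KS94] M. Kearns and R. Schapire, "Efficient Distribution-Free Learning of Probabilistic Concepts", *Journal of Computer and System Sciences*, 48(3), 1994.

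[LMN93] N. Linial, Y. Mansour, and N. Nisan, "Constant Depth Circuits, Fourier Transform, and Learnability", *Journal of the ACM*, 40(3), 1993.

[NS94] N. Nisan and M. Szegedy, "On the Degree of Boolean Functions as Real Polynomials", *Computational Complexity*, 4, 1994.

[S11] A. Sherstov, "The Pattern Matrix Method", *SIAM Journal on Computing*, 40(6), 2011.

[S18] A. Sherstov, "Algorithmic Polynomials", *STOC*, 2018.

[Sp08] R. Špalek, "A Dual Polynomial for OR", arXiv:0803.4516, 2008.
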